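# A Simple Proof of the Optimal Error Bound for Community Detection on Evolving Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the evolving stochastic block model, nodes keep changing their communities, and an algorithm has to follow the changes with a few queries per step. Anagnostopoulos, Łącki, Lattanzi, Leonardi and Mahdian showed that $O(\log n/p)$ queries per step suffice to keep the expected error at $O(S^2)$, where $S$ is an explicit function of the unknown cluster probabilities.

We give a short, self-contained proof of this theorem in its full generality. Our algorithm keeps a single unlabeled partition and never restarts. The analysis uses one potential function and no probabilistic tool beyond the Chernoff bound. Separately, we prove a lower bound that matches up to an additive constant, and observe that some such correction is necessary.

## 1 Introduction

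We consider the problem of maintaining the communities of a graph that changes while it is being explored. In the framework of evolving graphs [2], the changes are not announced, and the algorithm finds out about them only through a limited number of local queries.

Anagnostopoulos et al. [3] posed this problem for an evolving version of the stochastic block model. There are $n$ nodes and $k$ clusters, with probabilities $\alpha_1\ge\dots\ge\alpha_k$. Edges inside a cluster appear with probability at least $p$, and on average one node per step picks its cluster anew. Let

$$\tau_i=\sum_{j>i}\alpha_j,\qquad S=\sum_{i=1}^k\sqrt{\alpha_i\tau_i}.$$

Their main result [3, Theorem 5] is an algorithm that makes $O(\log n/p)$ queries per step and has expected error $O(S^2)$ at every step $t=\Omega(n\log n)$.

### 1.1 Our Contributions

We reprove this result (Theorem 2) with the same assumptions, query budget, error bound and range of $t$. As in [3], the algorithm is told neither $k$ nor the $\alpha_i$.

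Both proofs start from a routine that finds the cluster of a given node. We call one execution of it a *probe*. The proof laid out in [3] then has three further layers:

- a data structure that numbers the clusters consistently over time, supplies a representative of each, and estimates $k$ and the $\alpha_i$;
- an algorithm that samples the numbered clusters and keeps a queue of the nodes that have left them;
- a scheme of overlapping restarts, needed because the data structure is guaranteed for only $n^2$ steps.

We replace these layers by one update rule: the result of each probe is cut out of the current partition and becomes a new block. Nodes that have left the probed cluster stay behind in a remnant of the old block, and we probe remnants until none is left. We therefore never have to decide whether two probes saw the same cluster. The state of the algorithm is renewed every $n$ steps, so a failed probe is forgotten without a restart.

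The analysis is correspondingly short. Each reassignment adds at most 2 to a potential, and each probe of a remnant subtracts at least 1. When there are no remnants, the potential counts only unnoticed moves, whose expected number is bounded by a geometric series. Squaring the potential combines these facts.

Sections 4.1 and 4.2 contain the whole proof. Section 4.3, which is not needed for it, treats the lower bound.

## 2 Related Work

The closest work is [3], and we know of no other proof of its main theorem. From it we take the model and four ideas: finding a cluster by letting neighbors vote, sampling at square-root rates, following up on nodes that have left a probed cluster, and basing the lower bound on unnoticed moves.

Square-root rates are classical in broadcast scheduling [1]; see also [7]. Cutting a set out of all blocks is the basic step of partition refinement [9]. Bounding a mean through the drift of a square is a standard device of queueing theory [8]. The node-by-node comparison in our lower bound is in the style of Assouad [4].

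Other work on evolving data includes that of Giakkoupis, Kiwi and Los [6], who use potential functions to show that a naive sorting algorithm is optimal. Basu et al. [5] study community recovery with a query budget, but in a graph that does not change.

## 3 Model

We use the model of [3]. The nodes are $0,\dots,n-1$. Initially each node joins cluster $i$ with probability $\alpha_i>0$, independently of the others. We assume $1-\epsilon_\alpha>\alpha_1\ge\dots\ge\alpha_k$ for a constant $\epsilon_\alpha>0$. Given the clusters, edges are independent, with probability $p_i$ inside cluster $i$ and $q_{ij}$ between clusters $i\ne j$. Let $p=\min_i p_i$ and $q=\max_{i\neq j}q_{ij}$.

**Evolution model:** In each step, each node is independently *reassigned* with probability $1/n$. It draws a cluster from $\alpha$, possibly its old one, and all its edges are drawn again. We write $C_i^t$ for cluster $i$ after the reassignments of step $t$. The process is stationary.

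**Query model:** A query to a node returns its current neighbors. In each step the reassignments come first, then the queries, and then the algorithm reports a partition $\{\hat C_i\}$. Its *error* is

$$\min_\pi\sum_i|C_i^t\triangle\hat C_{\pi(i)}|,$$

where $\pi$ ranges over permutations and the partition with fewer parts is padded with empty sets. The algorithm knows $n$, $p$ and $q$.

**Assumption 1.** *For sufficiently large absolute constants $K$ and $\lambda$, every $i$ satisfies $p\alpha_i>Kq$ and $p^2\alpha_in\ge\lambda\log n$.*

This is the assumption of [3], whose third condition follows from the second.

**Discussion:** Logarithms are natural. We use the Chernoff bound in the following form. Let $X$ be binomial and $0<\delta\le1$. If $\mathbf EX\ge a$, then $\mathbf{Pr}(X\le(1-\delta)a)\le e^{-\delta^2a/3}$. If $\mathbf EX\le a$, the same bound holds for $\mathbf{Pr}(X\ge(1+\delta)a)$. We always have constant $\delta$ and $a=\Omega(\lambda\log n)$, so for large $\lambda$ each application fails with probability at most $n^{-6}$.

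## 4 Algorithms and Main Results

### 4.1 Finding the Cluster of a Node

To *probe* a node $v$, we query $v$ and then $m=\lceil\lambda\log n/p\rceil$ of its neighbors (if it has any), sampled uniformly with replacement. Each sample whose degree is at most $4\deg v$ casts one vote for each of its own neighbors. The probe returns $v$ together with all nodes that receive at least $pm/8$ votes. If $p=1$ and $q=0$, it simply returns $v$ and its neighbors, using one query.

A probe is *correct* if it returns exactly the cluster of $v$. The voting is from [3]. We add the degree test so that a much denser cluster cannot outvote the cluster of $v$.

**Lemma 1.** *Under Assumption 1, a probe made at a given step is correct with probability at least $1-n^{-3}$, however the node $v$ is chosen.*

*Proof.* The case $p=1$, $q=0$ is immediate. In general let $d_i=p_i\alpha_in$, so that $pd_i\ge\lambda\log n$ and $qn\le d_i/K$. Call cluster $l$ *light* for $i$ if $d_l\le16d_i$. We claim that, except with probability $O(n^{-4})$, the following hold for all $i$, all $v$ in cluster $i$ and all $u\ne v$.

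1. The degree of $v$ lies in $[d_i/2,\,2d_i]$.
2. If $u$ is in cluster $i$, then $u$ and $v$ have at least $pd_i/2$ common neighbors in cluster $i$.
3. If $u$ is in a cluster $j\neq i$, then $u$ and $v$ have at most $pd_i/32$ common neighbors in clusters that are light for $i$.

Given the clusters of the one or two nodes involved, each count is binomial. The first mean lies between $(1-1/n)d_i$ and $(1+1/K)d_i$. The second is at least $(1-2/n)pd_i$. The third is at most

$$qd_i+16qd_i+q^2n\le18pd_i/K,$$

where the terms come from cluster $i$, from cluster $j$ if it is light, and from all other clusters. The Chernoff bound and a union bound prove the claim.

Now fix such a graph and any $v$ in cluster $i$. By (1), every sample in cluster $i$ votes, and every sample that votes is in a light cluster. By (2) and (3), a sample therefore votes for $u$ with probability at least $p/4$ if $u$ is in cluster $i$, and at most $p/16$ otherwise. Apply the Chernoff bound to the votes of each $u$. ∎

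### 4.2 Clustering Algorithm

The algorithm maintains a partition of the nodes into *blocks*, each marked *intact* or *broken*, and a number $b_v$ for each node $v$. Initially there is one intact block and $b_v=n$ for all $v$.

Whenever a probe returns a set $C$, the nodes of $C$ are removed from their blocks. Empty blocks are discarded, and the other blocks that lost a node become broken. The set $C$ becomes a new intact block, and we set $b_v=|C|$ for $v\in C$.

In step $t$ the algorithm does the following and then reports its blocks.

1. **Sweep.** Probe node $t\bmod n$.
2. **Sample.** Probe a random node $v$, chosen with probability proportional to
$$w_v=\Big(\sum_u\frac1{\max(b_u,b_v)}\Big)^{1/2}.$$
3. **Repair.** Do three times: if there is a broken block, probe any one of its nodes.

Before it starts, the algorithm waits for a uniformly random number $D\in\{0,\dots,n-1\}$ of steps. This turns a bound on the average over $n$ steps into a bound for each step.

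**Theorem 2** ([3, Theorem 5])**.** *Under Assumption 1, the algorithm makes $O(\log n/p)$ queries per step, and its expected error at every step $t\ge n\log n+3n$ is*

$$O(S^2)=O\bigg(\Big(\sum_{i=1}^k\sqrt{\alpha_i\textstyle\sum_{j>i}\alpha_j}\Big)^2\bigg).$$

*If $p=1$ and $q=0$, it makes at most five queries per step.*

The query bounds hold because there are at most five probes per step. We analyze the error with $D=0$ and bring in the delay at the very end.

Fix $t\ge2n$ and call the steps $t-2n+1,\dots,t$ the *window*. Let $R_i$ be the set of nodes that begin the window in cluster $i$ and are not reassigned during it. Let $V_i$ be the set of nodes that begin the window in cluster $i$ or join that cluster during it. The sizes of these sets are binomial, with $\mathbf E|R_i|\ge\alpha_in/16$ and $\mathbf E|V_i|\le3\alpha_in$. Call $t$ *good* if all probes in the window are correct and

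$$\alpha_in/32\le|R_i|\le|V_i|\le6\alpha_in\qquad\text{for all }i.\tag{1}$$

By Lemma 1 and the Chernoff bound, $t$ is good with probability $1-O(n^{-2})$.

A node is *fresh* if some probe has returned it and it has not been reassigned since. Otherwise it is *stale*. Our potential is

$$\Psi=2\cdot\#\{\text{stale nodes}\}+\#\{\text{broken blocks that contain a fresh node}\}.$$

We write $\Psi_t$ for its value at the end of step $t$. Always $0\le\Psi\le2n$, and a reassignment increases $\Psi$ by at most 2.

**Lemma 3.** *If $t$ is good, then the error at step $t$ is at most $\Psi_t$. Moreover, no probe of step $t$ increases $\Psi$, and each repair probe decreases it by at least 1.*

*Proof.* Consider any moment of step $t$. Because of the sweep, the last probe to return any given node lies in the window, so it was correct. We claim that two fresh nodes share a block if and only if they share a cluster. If they share a block, one probe returned both, and neither has moved since. If they share a cluster, they already did so at the later of their last probes, which therefore returned both.

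We can thus match clusters to blocks so that all fresh nodes are placed correctly. Each stale node adds at most 2 to the error, which proves the first statement.

Now consider a probe. The new block contributes 0 to $\Psi$. An old block that loses a fresh node loses all its fresh nodes, so its contribution does not increase, and it drops by at least 1 if the block was broken. If an old block loses some stale nodes and no fresh ones, its contribution drops by at least $2-1$. A repair probe takes a node from a broken block, so in either case it decreases $\Psi$. ∎

To describe the sampling rates, let

$$\gamma_i=\sum_j\frac{\alpha_j}{\max(\alpha_i,\alpha_j)}=i+\frac{\tau_i}{\alpha_i},\qquad W=\sum_i\alpha_i\sqrt{\gamma_i}.$$

**Lemma 4.** *We have $W\le2S+1$ and $S\ge\epsilon_\alpha$.*

*Proof.* As a function of $\alpha$, $S$ is concave, since it is a sum of geometric means of linear functions. At the uniform distribution on $\{1,\dots,r\}$ it equals $\frac1r\sum_{i\le r}\sqrt{r-i}$, and so agrees with the linear function $L=\sum_i\alpha_i\sqrt{i-1}$. Every nonincreasing distribution is a mixture of these uniform ones, so $S\ge L\ge1-\alpha_1\ge\epsilon_\alpha$. Finally, $\sqrt{\gamma_i}\le1+\sqrt{i-1}+\sqrt{\tau_i/\alpha_i}$ gives $W\le1+L+S$. ∎

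Let $H_t$ be the number of stale nodes in intact blocks at the end of step $t$ if $t$ is good, and let $H_t=0$ otherwise.

**Lemma 5.** *For every $t\ge2n$, we have $\mathbf EH_t=O(W^2)$.*

*Proof.* Condition on the entire evolution of the graph, and suppose it satisfies (1). Consider the sample of a step in $(t-n,t]$, and suppose all earlier probes in the window were correct. By the sweep, these probes have returned every node.

Say that a node has *type* $j$ if the last probe to return it was a probe of cluster $j$. All nodes of $R_j$ have type $j$, and all nodes of type $j$ lie in $V_j$. By (1), there are $\Theta(\alpha_jn)$ nodes $u$ of type $j$, and each has $b_u=\Theta(\alpha_jn)$. Hence $w_v=\Theta(\sqrt{\gamma_i})$ for $v$ of type $i$. The sample therefore falls in $R_i$ with probability at least

$$\rho_i=c\,\alpha_i\sqrt{\gamma_i}/W,$$

where $c>0$ is an absolute constant. Applying this step by step, for $t-n<s\le t$ we get

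$$\mathbf{Pr}(t\text{ is good and cluster }i\text{ is not probed in steps }s,\dots,t\mid\text{evolution})\le(1-\rho_i)^{t-s+1}.\tag{2}$$

This also holds, trivially, when (1) fails.

Now let $v$ be counted by $H_t$. Its block was created by a probe of some cluster $i$ at a step after $t-n$. At a later step $s\le t$, the node was reassigned for the last time, to some cluster $j$. Neither cluster was probed in steps $s,\dots,t$: a probe of $j$ would have made $v$ fresh, and a probe of $i$ would have removed $R_i\neq\emptyset$ from the block of $v$ and broken it.

For fixed $v,s,i,j$, consider the event that $v$ is in cluster $i$ at some step in $(t-n,s)$ and is reassigned to $j$ at step $s$. It depends only on the evolution and has probability at most $2\alpha_i\cdot\alpha_j/n$. Apply (2) to cluster $\min(i,j)$ and sum over $v$ and $s$. Since $\alpha_i+\tau_i\le\alpha_i\gamma_i$, this gives

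$$\mathbf EH_t\le\sum_{i,j}\frac{2\alpha_i\alpha_j}{\rho_{\min(i,j)}}\le4\sum_i\frac{\alpha_i(\alpha_i+\tau_i)}{\rho_i}\le4\sum_i\frac{\alpha_i^2\gamma_i}{\rho_i}=\frac{4W^2}{c}.\qquad∎$$

*Proof of Theorem 2.* Let $t\ge 2n$, let $M$ be the number of reassignments in step $t$, and put $Y=\Psi_{t-1}+2M$. Suppose $t$ is good. If three repair probes are made, then $\Psi_t\le Y-3$ by Lemma 3. Otherwise the step ends with no broken block, and $\Psi_t=2H_t\le Y$. Since $x(x-6)\le(Y-3)^2$ whenever $0\le x\le Y$, in both cases

$$\Psi_t^2\le(Y-3)^2+12H_t.$$

The variable $M$ is independent of $\Psi_{t-1}$, with $\mathbf E(2M-3)=-1$ and $\mathbf E(2M-3)^2\le5$. The event that $t$ is not good contributes at most $4n^2\cdot O(n^{-2})$ to $\mathbf E\Psi_t^2$. By Lemmas 4 and 5, there is thus an $h=O(S^2)$ such that

$$\mathbf E\Psi_t^2\le\mathbf E\Psi_{t-1}^2-2\,\mathbf E\Psi_{t-1}+h\qquad\text{for all }t\ge2n.\tag{3}$$

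Since $2\Psi\ge\Psi^2/n$, it follows that $\mathbf E\Psi_t^2\le(1-1/n)\,\mathbf E\Psi_{t-1}^2+h$. Hence for every $T\ge2n+n\log n$,

$$\mathbf E\Psi_T^2\le4n^2e^{-(T-2n)/n}+nh\le4n+nh.$$

Summing (3) over the next $n$ steps now gives

$$\frac1n\sum_{s=T}^{T+n-1}\mathbf E\Psi_s\le\frac{\mathbf E\Psi_T^2+nh}{2n}\le h+2.\tag{4}$$

By Lemma 3, the expected error at step $s$ is at most $\mathbf E\Psi_s+O(1/n)$.

Finally we restore the delay. By stationarity, the expected error of the delayed algorithm at step $t$ is the average of the undelayed expected errors at steps $t-n+1,\dots,t$. For $t\ge n\log n+3n$, this average is $O(S^2)$ by (4). ∎

### 4.3 Lower Bound

Theorem 6 of [3] states that an algorithm with one query per step has average expected error $\Omega(S^2)$ over $n/\log n$ steps. For bounded $S$ this needs a proviso. If $k=2$, $p=1$ and $q=0$, one query reveals the whole partition, so the error is 0 although $S^2=\alpha_1\alpha_2$.

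We prove the following version. Since $k\le1/\alpha_k\le n/(\lambda\log n)$, it gives the bound of [3] whenever $S$ exceeds an absolute constant. It makes no claim for smaller $S$.

**Theorem 6.** *There is an absolute constant $c'>0$ such that, under Assumption 1, every algorithm making one query per step has average expected error at least $c'S^2-1$ over any $k$ consecutive steps.*

*Proof.* Number the steps $1,\dots,k$, and define $R_i$ and $V_i$ as before for this window. By the Chernoff bound, the following event $\mathcal G$ has probability at least $1-n^{-2}$: for all $i$ we have $0.9\alpha_in\le|R_i|\le|V_i|\le1.1\alpha_in$, and throughout the window no node has more than $\alpha_kn$ neighbors outside its cluster.

*Removing the permutation.* At step $t$, let $A_i$ be a reported block, or the empty set, that minimizes $|A_i\triangle C_i^0|$. Call $v\in C_i^0$ *wrong* if $v\in A_i\triangle C_i^t$. Let $B_i$ be the block that an optimal permutation matches to $C_i^t$, and put $e_i=|B_i\triangle C_i^t|$ and $\delta_i=|C_i^0\triangle C_i^t|$.

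On $\mathcal G$ we have $\delta_i\le|C_i^0|/4$. If $A_i\ne B_i$, the two sets are disjoint, so $|B_i\triangle C_i^0|\ge|C_i^0|/2$. Then $e_i\ge\delta_i$, and $|A_i\triangle C_i^t|\le e_i+2\delta_i\le3e_i$. Thus on $\mathcal G$ the number of wrong nodes is at most three times the error.

*Unnoticed moves.* Fix the history before the window and the coins of the algorithm. Let $v\in C_i^0$ and $j\ne i$. Call a step *blind* for $(v,j)$ if the queried node is outside clusters $i$ and $j$ and is not adjacent to $v$. Let $\ell_t(v,j)$ be the number of $s\in[1,t]$ such that steps $s,\dots,t$ are all blind.

Compare a run in which $v\in R_i$ with the variant in which $v$ is reassigned exactly once in the window, to $j$ at step $s$. In the variant, the edges of $v$ use new coins from step $s$ on, and the rest of the evolution is unchanged. This pattern of reassignments has probability at least $(\alpha_j/n)\mathbf{Pr}(v\in R_i)$.

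Suppose steps $s,\dots,t$ are blind in the first run. With probability at least $1-qk\ge1/2$, none of their queries meets $v$ in the variant either. The algorithm then reports the same partition at step $t$ in both runs, so $v$ is wrong in one of them. The variants are disjoint events and $\sum_j\alpha_j\ell_t(v,j)/(2n)\le1$. Therefore, whether or not $v$ is wrong in the first run, we obtain

$$\mathbf{Pr}(v\text{ is wrong at step }t)\ge\mathbf E\Big[\mathbf 1_{v\in R_i}\sum_{j\ne i}\frac{\alpha_j\ell_t(v,j)}{2n}\Big].\tag{5}$$

*Averaging.* Fix a run in $\mathcal G$. Let $x_i$ be the number of queries in cluster $i$, and let $y_v$ be the number of queries to neighbors of $v$ outside its cluster. Then $\sum_ix_i=k$ and $\sum_vy_v\le k\alpha_kn$.

For $v\in R_i$, cut the window before each step that is not blind for $(v,j)$. This leaves at most $g=1+x_i+x_j+y_v$ segments, and at the $r$th step of a segment $\ell_t(v,j)\ge r-1$. By convexity, the average of $\ell_t(v,j)$ over $t$ is at least $k/(2g)-1$.

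Let $P$ be the set of triples $(i,v,j)$ with $v\in R_i$ and $i/2\le j<i$. For these $\alpha_j\ge\alpha_i$. So the bracket in (5), summed over $v$ and averaged over $t$, is at least $Q/4-1/2$, where $Q=\sum_P\alpha_ik/(ng)$.

Treating the parts $1+x_i$, $x_j$ and $y_v$ of $g$ separately, we find

$$\sum_P\frac{g}{i\alpha_ink}\le1.1+1.1+0.5<3.$$

Put $Z=\sum_{i\ge2}\alpha_i\sqrt i$. By the Cauchy–Schwarz inequality, and since $\lfloor i/2\rfloor\ge i/3$ for $i\ge2$,

$$3Q\ge\Big(\sum_P\frac1{n\sqrt i}\Big)^2\ge(0.3Z)^2.$$

Runs outside $\mathcal G$ contribute at most $1/n$ to the expected number of wrong nodes. Hence the average expected error is at least $Z^2/900-1/3$. The theorem follows, because

$$S\le\frac12\sum_i\Big(\alpha_i\sqrt i+\frac{\tau_i}{\sqrt i}\Big)\le\frac32\sum_i\alpha_i\sqrt i\le\frac32(1+Z).\qquad∎$$
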